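# Density estimation using real and artificial data without smoothness of the density

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ have a density of $L_1$-smoothness $\beta>0$ on $[0,1]^d$, let $m$ be a function of Hölder smoothness $p$, and suppose that $Y=m(X)$ has a bounded density $f$. We assume no smoothness of $f$ and nothing about the critical points of $m$. We determine the minimax $L_1$-error of estimating $f$ from $n$ observations of $(X,Y)$ and $N$ further observations of $X$, for all $0\le N\le\infty$. For $p<d$ the error does not tend to zero, even if the distribution of $X$ is known. For $p>d$ it is of order $n^{-1/\kappa_1}+(n+N)^{-1/\kappa_2}$, where

$$\kappa_1=1+\frac dp\left(\frac{p-1}{p-d}+\frac1{\min(\beta,p-d)}\right),\qquad \kappa_2=2+\frac1\beta+\frac{(2d-1-p)_+}{\max(\beta,p-d)}.$$

The bounds match up to constants, except for a logarithmic factor at $p=2d-1$. This shows exactly when additional observations of $X$ improve the exponent, and how many are needed. The rate is attained by smoothing artificial data with a variable bandwidth and a kernel that depends on the input.

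*AMS classification:* Primary 62G07; secondary 62C20, 62G20.

*Key words and phrases:* Density estimation, $L_1$-error, minimax rate, surrogate model, semi-supervised learning, critical values.

## 1 Introduction

Let $X,X_1,X_2,\dots$ be independent random variables with distribution $\mu$ and density $g$ on $[0,1]^d$. Let $m:[0,1]^d\to\mathbb R$ be an unknown function, for instance an expensive simulation code. We want to estimate the density $f$ of $Y=m(X)$ in $L_1$ from

$$(X_1,Y_1),\dots,(X_n,Y_n),\ X_{n+1},\dots,X_{n+N},\qquad Y_i=m(X_i).\tag{1}$$

Following Devroye, Felber and Kohler (2013), we speak of

- (i) the classical model if $N=0$;
- (ii) the finite information model if $0<N<\infty$;
- (iii) the full information model if $\mu$ is known, which we write as $N=\infty$.

Those authors fit a surrogate $m_n$ to the labelled data and apply a kernel estimate to the artificial data $m_n(X_{n+i})$. They prove consistency when the bandwidth dominates the error of $m_n$. They ask how much the additional inputs can help. They also ask for a minimax theory over classes of input distributions and functions $m$, and note that none exists even for $N=0$.

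This paper gives such a theory for all three models. Smoothness is imposed only on $g$ and $m$, the objects about which a modeller has information. The density $f$ is merely bounded. Some normalization of this kind is needed, since multiplying $m$ by a small constant shrinks its derivatives and leaves the estimation problem unchanged. Two thresholds appear. Polynomial rates exist if and only if $p>d$, and the second term of the rate becomes the one-dimensional rate $(n+N)^{-\beta/(2\beta+1)}$ once $p>2d-1$.

Earlier rates of convergence rest on other assumptions. Felber, Kohler and Krzyżak (2015), Kersting and Kohler (2020) and Kohler and Krzyżak (2021) obtain upper bounds for smooth $f$. Bott, Felber and Kohler (2015) combine an estimate of $m$ with an estimate of $g$. For known $\mu$, Butler, Jakeman and Wildey (2018) prove convergence for bounded and almost everywhere continuous $f$. Ditkowski, Fibich and Sagiv (2020) and Sagiv (2022) obtain rates on grids under non-degeneracy conditions on $m$. We know of no published minimax rate in the present setting.

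The main difficulty is that close functions can have very different image measures. Bounds on their total variation distance are known for polynomials and for non-degenerate Sobolev maps (cf. Bogachev, Kosov and Zelenov (2018) and Kosov and Zhukova (2026)). Our upper bounds borrow three ideas:

- local polynomial approximation in the study of nearly critical values (Yomdin (1983));
- tameness of volume functions (Basu, Guo, Zhang and Zorin-Kranich (2021));
- selection of a definable curve (Kurdyka (1998)).

The new tool is a mean value inequality for integrals over level bands of $m$ (Lemma 3). Our lower bounds use a quantitative variant of the example of Whitney (1935).

Write $p=q+\gamma$ with $q\in\mathbb N_0$ and $0<\gamma\le1$. A function on $[0,1]^d$ is *$(p,C)$-smooth* if its partial derivatives of orders $0,\dots,q$ are bounded by $C$, and those of order $q$ are Hölder continuous with exponent $\gamma$ and constant $C$. The image under $m$ of the signed measure $u(x)\,dx$ is denoted by $T_mu$. We identify absolutely continuous measures with their densities, so $f=T_mg$. The total variation norm $\|\cdot\|$ is the $L_1$-norm on densities, and $|E|$ is Lebesgue measure. We put $K_h=\frac1{2h}1_{[-h,h]}$. The constants $c,c_1,\dots$, and those implied by $\lesssim$ and $\asymp$, depend only on $d,p,\beta,C$. In Sections 2 and 6.6 they do not depend on $C$.

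Section 2 presents the example that governs the rates. Section 3 states the main results, Section 4 defines the estimate, and Section 5 lists open problems. The remaining proofs are in the Appendix.

## 2 A nearly flat model

A smooth function can send many small cubes to essentially different places on the line. Its one-dimensional output then carries $d$-dimensional information. For $R=2^{-J}$ with $J\in\mathbb N_0$, put

$$t=\begin{cases}R^{p-d},&p>d,\\ (J+1)^{-d},&p=d,\\ 1,&p<d,\end{cases}\qquad \sigma=tR^{d-1}.\tag{2}$$

In all three cases $\sigma R\le R^p$. The next lemma shows that a probability of order $t$ can sit on about $R^{-d}$ cubes of side about $R$, on which the slope is only $\sigma$, while $f$ stays bounded.

**Lemma 1** *There are $c_0\ge1$ and $C^\infty$ densities $g_0,g_1$ on $[0,1]^d$ with disjoint supports such that, for every $J$, there exist a $(p,c_0)$-smooth function $m_0$ and a set $\Pi$ with $|\Pi|\ge1/c_0$ satisfying:*

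*(a) $T_{m_0}g_0\le c_0$ and $T_{m_0}g_1\le c_0/t$.*

*(b) Every ball of radius $R/c_0$ with centre in $\Pi$ lies in $[0,1]^d$, and on this ball $g_1\ge1$ and $\sigma/c_0\le\partial_1m_0\le|\nabla m_0|\le c_0\sigma$.*

**Proof.** We first construct a $(p,c)$-smooth function $W$ with $T_W1\lesssim1/t$, and a set $\Pi'$ with $|\Pi'|\gtrsim1$, such that all $\partial_iW\asymp\sigma$ within distance $R/c$ of $\Pi'$. For $d=1$ take $W(x)=tx$ and $\Pi'=[1/3,2/3]$. For $d\ge2$ we may assume $p>1$, since otherwise the construction for $p=3/2$ serves.

Let $D=2^d$ and $A_j=\{\sum_{i=1}^je_iD^{-i}:e_i\in\{0,1\}\}$. Put $Z=\sum_{j=0}^J2^{j(1-d/p)}$, so that $tZ^p\lesssim1$. Put $\theta_j=2^{j(1-d/p)}/Z$ for $j<J$, and $\theta_J=1$. Let $\varphi$ be the density on $[0,1]$ proportional to

$$\sum_{j=0}^J\theta_j2^{-j}\sum_{\alpha\in A_j}\frac{D^j}{1+D^{2j}(y-\alpha)^2}.$$

The normalizing factor is $\asymp1$. Let $v$ be the quantile function of $\varphi$, and set

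$$W(x)=t\sum_{i=1}^d2^{i-1}v(x_i).$$

*Smoothness.* Put $u(y)=D^{-J}+\operatorname{dist}(y,A_J)$. Termwise differentiation gives $|\varphi^{(i)}|\lesssim\varphi u^{-i}$. Given $y$, choose $j\in\{0,\dots,J\}$ with $D^{-j}\le u(y)\le D^{1-j}$. Some point of $A_j$ lies within $2u(y)$ of $y$, so

$$\varphi(y)u(y)\gtrsim\theta_j2^{-j}\gtrsim u(y)^{1/p}/Z.$$

Let $\varrho=(\varphi u)\circ v$. Repeated differentiation of $v'=1/\varphi(v)$ yields

$$|tv^{(i)}|\lesssim t\,u(v)\,\varrho^{-i}\lesssim\varrho^{p-i}\qquad(1\le i\le q+1).\tag{3}$$

The function $\varrho$ is $c$-Lipschitz, since $|(\varphi u)'|\lesssim\varphi$ almost everywhere. As $\varphi\le1$ somewhere, $\varrho\lesssim1$. Hence the derivatives of $tv$ up to order $q$ are bounded.

If $\varrho(x)\ge2c|x-x'|$, apply (3) with $i=q+1$ on the segment from $x$ to $x'$. Otherwise apply it with $i=q$ at both endpoints. In either case $t|v^{(q)}(x)-v^{(q)}(x')|\lesssim|x-x'|^\gamma$.

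*The density.* Under Lebesgue measure, the density of $W/t$ is at most a constant times a mixture of the densities of the sums

$$\sum_{i=1}^d2^{i-1}(\alpha_i+D^{-j_i}\xi_i).$$

Here $\alpha_i$ is uniform on $A_{j_i}$, $\xi_i$ is standard Cauchy, and all these variables are independent. Let $j=\min_ij_i$. The first $j$ digits of the $\alpha_i$ together contribute a variable uniform on $\{0,D^{-j},\dots,1-D^{-j}\}$. Adding a Cauchy variable of scale $\asymp D^{-j}$ gives a density bounded by a constant. The remaining summands are independent of these two and preserve the bound. Thus $T_W1\lesssim1/t$.

*The slope.* Since $A_j$ is $D^{-j}$-separated, $\varphi\lesssim2^{-J}D^J$. The reverse inequality holds on the intervals $[\alpha,\alpha+D^{-J}]$, $\alpha\in A_J$. Their preimages under $v$ are $2^J$ non-overlapping intervals of length $\asymp R$ on which $v'\asymp R^{d-1}$. Let $\Pi'$ be the $d$-th Cartesian power of the union of their middle thirds.

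Finally choose $\zeta>0$, independent of $J$, with $|\Pi'|\ge8\zeta$. Using a fixed smooth cutoff, let $m_0=W$ for $x_1\le1-2\zeta$ and $m_0=x_1$ for $x_1\ge1-\zeta$. Take $g_0$ supported in the second region, and $g_1$ supported in the first with $g_1\ge1$ for $x_1\le1-3\zeta$. Put $\Pi=\Pi'\cap\{x_1\le1-4\zeta\}$. □

## 3 The minimax rate in the three models

For $\ell\in\{1,\frac12,\frac14,\dots\}$ let $\mathcal Q_\ell$ be the partition of $[0,1]^d$ into dyadic cubes of side $\ell$. For $Q\in\mathcal Q_\ell$ let $Q^*$ be the concentric cube of side $3\ell$, intersected with $[0,1]^d$. Let $\mathcal W$ be the space of polynomials of degree at most $\lfloor\beta\rfloor$, and let $k=\dim\mathcal W$. We require that for every $\ell$ there are $w_Q\in\mathcal W$ with

$$\sum_{Q\in\mathcal Q_\ell}\int_{Q^*}|g-w_Q|\le C\ell^\beta.\tag{4}$$

This is the usual $L_1$-smoothness of order $\beta$, that of the Nikolskii space $B^\beta_{1,\infty}$. By Taylor's theorem it holds, with a suitable constant, for every $(\beta,C')$-smooth density.

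Let $\mathcal F$ be the class of pairs $(g,m)$ such that $g$ is a density satisfying (4), $m$ is $(p,C)$-smooth, and $m(X)$ has a density $f\le C$. The minimax error is

$$\mathcal R(n,N)=\inf_{\widehat f}\sup_{(g,m)\in\mathcal F}\mathbf E\int|\widehat f-f|.$$

Here $\widehat f$ is based on (1), or on the labelled data and $\mu$ if $N=\infty$. For $p>d$ put

$$s=p-d,\qquad a=\frac{p-d}{p-1},\qquad\frac1r=\frac1a+\frac1{\min(\beta,s)},$$

$$\kappa_1=1+\frac d{pr},\qquad\kappa_2=2+\frac1\beta+\frac{(2d-1-p)_+}{\max(\beta,s)}.$$

In both theorems $\beta>0$, $n\ge2$ and $0\le N\le\infty$. The lower bounds require $C\ge C_0(d,p,\beta)$, and the upper bounds hold for every $C$.

**Theorem 1** *Let $p>d$. If $p\ne2d-1$, then*

$$\mathcal R(n,N)\asymp n^{-1/\kappa_1}+(n+N)^{-1/\kappa_2}.$$

*If $p=2d-1$, the lower bound still holds, and the upper bound holds with $n+N$ replaced by $(n+N)/\log^2(n+N)$.*

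**Theorem 2** *If $p<d$, then $\mathcal R(n,N)\gtrsim1$. If $p=d$, then $\mathcal R(n,N)\gtrsim(\log n)^{-d}$.*

**Proof.** Both theorems are proved in the Appendix.

Theorem 1 determines the value of the additional inputs.

**Corollary 1** *Let $p>d$ and $p\neq2d-1$. Then $\mathcal R(n,0)\asymp\mathcal R(n,\infty)$ if and only if*

$$p<2d\quad\text{and}\quad\beta\ge\frac{p-d}{\min(1,2d-p)}.$$

*In every other case additional inputs improve the exponent from $1/\kappa_2$ to $1/\kappa_1$. The improved rate is then reached if and only if $N\gtrsim n^{\kappa_2/\kappa_1}$ as $n\to\infty$.*

**Proof.** We have to decide when $\kappa_1\ge\kappa_2$. For $\beta\ge s$ we have $\kappa_1=2+(2d-p)/s$ and $\kappa_2=2+\max(1,2d-p)/\beta$, which gives the stated condition. For $\beta\le s$ the difference $\kappa_2-\kappa_1$ is strictly increasing in $1/\beta$, and it is nonnegative at $\beta=s$. □

**Remark 1.** Take $d=2$ and $\beta=1$. For $p=5/2$ the rate is $n^{-1/5}$ whatever $N$ is. For $p=4$ it is $n^{-1/3}$ in the classical model, and it improves to $n^{-4/9}$ with $n^{4/3}$ additional inputs.

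**Remark 2.** Estimating $g$ itself to accuracy $\varepsilon$ takes of the order of $\varepsilon^{-2-d/\beta}$ inputs. For $d\ge2$ we always have $\kappa_2<2+d/\beta$. For $p>2d-1$ the dimension disappears from $\kappa_2$, although $f$ need not be continuous.

**Remark 3.** For $\beta\ge p-d$ all input densities in our lower bounds are $(\beta,c)$-smooth. In this range Theorem 1 therefore also holds with Hölder smoothness of $g$ in place of (4).

## 4 The estimate

In this section $p>d$. The first lemma compares two image measures on one cube.

**Lemma 2** *Let $m$ and $\tilde m$ be $(p,C+1)$-smooth. Let $Q\in\mathcal Q_\ell$, $w\in\mathcal W$ and $\delta\ge\ell^p$, and let $\lambda$ have density $|w|1_Q$. Then*

$$\|T_m(w1_Q)-T_{\tilde m}(w1_Q)\|\lesssim\sup_{|E|\le\ell^p}\lambda\{m\in E\}+\sup_y\lambda\{|m-y|\le\delta\}+\lambda\{|m-\tilde m|>\delta\}.$$

The second lemma says that, at most levels $y$, the average over a thin band of $m$ is controlled by the average over a much wider band. The width is the same for all cubes and all polynomial weights.

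**Lemma 3** *Let $m$ be $(p,C)$-smooth, let $\ell$ be dyadic and let $\ell^p\le h\le\ell$. There is a $\frac12$-Lipschitz function $b:\mathbb R\to[h,\ell]$ such that*

$$\frac1h\int_Q|w|\,1_{\{|m-y|\le h\}}\le\frac{c}{b(y)}\int_{Q^*}|w|\,1_{\{|m-y|\le b(y)\}}\tag{5}$$

*for all $y\in\mathbb R$, $Q\in\mathcal Q_\ell$ and $w\in\mathcal W$, and*

$$|\{y:b(y)<H\}|\lesssim(H/\ell)^a\qquad(h\le H\le\ell).\tag{6}$$

Together the two lemmas bound the effect of replacing $m$ by a surrogate.

**Proposition 1** *If $(g,m)\in\mathcal F$, $\tilde m$ is $(p,C+1)$-smooth and $0<\delta\le1$, then*

$$\|T_{\tilde m}g-f\|\lesssim\delta^r+\mu\{|\tilde m-m|>\delta\}.$$

*In particular, $\|K_h*f-f\|\lesssim h^r$ for $h\le1$.*

The estimate has three parts.

*The surrogate.* Let $n_1=\lfloor n/2\rfloor$ and $\delta=n^{-1/(r\kappa_1)}$. By Kolmogorov and Tikhomirov (1961), the $(p,C)$-smooth functions contain a $\delta$-net $\mathcal M$ in the supremum norm with $\log\#\mathcal M\lesssim\delta^{-d/p}$. Let $m_n$ be the first element of $\mathcal M$ with $|m_n(X_i)-Y_i|\le\delta$ for all $i\le n_1$. If $N=\infty$, let $\widehat f$ be the density of the absolutely continuous part of $T_{m_n}g$.

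*The kernel.* If $N<\infty$, there remain $L=n+N-n_1$ inputs. Put $\varepsilon=L^{-1/\kappa_2}$, or $\varepsilon=\min\{1,(L/\log^2(2L))^{-1/\kappa_2}\}$ if $p=2d-1$. Choose a dyadic $\ell$ with $\ell\le\varepsilon^{1/\beta}<2\ell$, and put

$$h=\ell^{1+\min(\beta,s)/a}.$$

Thus $h=\ell^p$ if $\beta\ge s$, and $h^r=\ell^\beta$ if $\beta\le s$. Let $b$ be given by Lemma 3 applied to $m_n$. By (5) and the Hahn–Banach theorem, there are functions $\phi_Q(y,\cdot)$ with

$$|\phi_Q(y,x)|\le\frac c{b(y)}\,1_{Q^*}(x)\,1_{\{|m_n(x)-y|\le b(y)\}},\tag{7}$$

$$\int\phi_Q(y,x)w(x)\,dx=\int_QK_h(y-m_n(x))\,w(x)\,dx\qquad(w\in\mathcal W).\tag{8}$$

We take the solution of least $L_2$-norm, which depends measurably on $y$, and put $\phi=\sum_Q\phi_Q$. This kernel has the variance of the large bandwidth $b(y)$ and, up to the error in (4), the mean of the small bandwidth $h$.

*The correction.* If $\beta\le s$, put $\Gamma_x=0$. If $\beta>s$, detail finer than $h$ must also be recovered. For $Q\in\mathcal Q_\ell$ define

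$$S_Qu=T_{m_n}(u1_Q)-K_h*T_{m_n}(u1_Q).$$

Let $\Psi_Q$ consist of the functions $\psi$ with $|\psi|\le1_{Q\cap\{m_n\in E\}}$ for some Borel set $E$ with $|E|\le h$. Then $\|w\|_*=\sup_{\psi\in\Psi_Q}|\int w\psi|$ is a norm on $\mathcal W$. Lemma 2, applied to $m_n$ and $m_n+v$ with $|v|\le h$, gives $\|S_Qw\|\lesssim\|w\|_*$.

Choose $\psi_{Q,1},\dots,\psi_{Q,k}\in\Psi_Q$ whose determinant, as functionals on $\mathcal W$, is at least half the supremum in absolute value. By Cramer's rule the dual basis $e_{Q,1},\dots,e_{Q,k}$ of $\mathcal W$ satisfies $\|e_{Q,j}\|_*\le2$. For $x\in Q$ put

$$\Gamma_x=\sum_{j=1}^k\psi_{Q,j}(x)\,S_Qe_{Q,j}.$$

Then

$$\|S_Qe_{Q,j}\|\lesssim1,\qquad\int_Q\Gamma_x\,w(x)\,dx=S_Qw\quad(w\in\mathcal W).\tag{9}$$

The estimate $\widehat f$ is the density of the absolutely continuous part of the signed measure

$$\widehat\nu=\frac1L\sum_{i=n_1+1}^{n+N}\Phi_{X_i},\qquad\Phi_x=\phi(\cdot,x)+\Gamma_x.$$

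**Remark 4.** Proposition 1 also applies to the ordinary kernel estimate based on $m_n(X_{n+1}),\dots,m_n(X_{n+N})$ with any bandwidth $h\le1$. By (14) below and the Cauchy–Schwarz inequality, its expected error is $\lesssim n^{-1/\kappa_1}+h^r+(Nh)^{-1/2}$. So on $\mathcal F$, for $p>d$, the bandwidth need not dominate the error of the surrogate.

## 5 An outlook

Two boundary cases remain incomplete. At $p=2d-1$ our bounds differ by a logarithmic factor, and at $p=d$ we prove only a lower bound.

The lower bounds use input densities that are small on part of the cube. If $g$ is required to be bounded away from zero, the upper bounds still apply but need not be sharp.

The estimate uses $p$, $\beta$ and $C$, its constants are not explicit, and it is not designed for computation. An adaptive and practical version would be valuable.

## 6 Appendix: Proofs

### 6.1 Facts from tame geometry

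"Definable" refers to the structure $\mathbb R_{\mathrm{an},\exp}$, which is o-minimal (van den Dries, Macintyre and Marker (1994)). Semialgebraic sets are definable. Definability is preserved by Boolean operations and by quantification over real variables. We use three facts.

- **(T1)** If $F(x,v)$ is semialgebraic and integrable in $x$ for each $v$, then $v\mapsto\int F(x,v)\,dx$ is definable (Cluckers and Miller (2011), Theorem 1.3).
- **(T2)** In a definable family of subsets of $\mathbb R$, each member is a union of boundedly many points and intervals. In a definable family of functions of one variable, each member is $C^1$ outside boundedly many points (van den Dries (1998), Chapters 3 and 7).
- **(T3)** A definable family of nonempty sets has a definable selection (van den Dries (1998), Chapter 6).

Polynomial coefficients, positions and sizes of cubes, and all thresholds are treated as parameters of the family. The bounds in (T2) are therefore uniform in all of them.

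### 6.2 Proof of Lemma 2

We treat $w_+$ and $(-w)_+$ separately, so we may let $\lambda\neq0$ have density $w_+1_Q$.

*In the first step* we compare nonconstant polynomials $P,\tilde P$ of degree at most $q$. Let $\varphi,\tilde\varphi$ be the densities of the images of $\lambda$, defined as the derivatives of the distribution functions where these exist and as zero elsewhere. Let $0<\tau\le\infty$. By (T1) and (T2), the set $A=\{\varphi\wedge\tau>\tilde\varphi\}$ has at most $c$ boundary points.

Choose $\lambda'\le\lambda$ whose image under $P$ is $\varphi\wedge\tau$. For every $\eta>0$,

$$\begin{aligned}\int(\varphi\wedge\tau-\tilde\varphi)_+&=\lambda'\{P\in A\}-\lambda\{\tilde P\in A\}\le\lambda'\{P\in A,\ \tilde P\notin A\}\\&\le c\sup_y\int_{y-\eta}^{y+\eta}\varphi\wedge\tau+\lambda\{|P-\tilde P|>\eta\}.\end{aligned}\tag{10}$$

The same holds on every subcube of $Q$.

*In the second step* we approximate $m$. On each dyadic subcube of $Q$ of side $\ell_j=2^{-j}\ell$, let $m^{(j)}$ be the Taylor polynomial of $m$ of degree $q$ at the centre. If this polynomial is constant, add $\ell_j^px_1$. Then $|m-m^{(j)}|\lesssim\ell_j^p$ and $|\nabla m-\nabla m^{(j)}|\lesssim\ell_j^{p-1}$. Let $\varphi_j$ be the density of the image of $\lambda$ under $m^{(j)}$.

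Apply (10) in both directions to $m^{(j)}$ and $m^{(j+1)}$ on each of the $2^{(j+1)d}$ subcubes of side $\ell_{j+1}$, with $\eta=c\ell_j^p$. Since $u\mapsto u\wedge\tau$ is subadditive,

$$\int|\varphi_j\wedge\tau-\varphi_{j+1}\wedge\tau|\lesssim\tau\ell^p2^{-j(p-d)}\qquad(0<\tau<\infty).\tag{11}$$

*In the third step* we pass to the limit. Let $\Sigma$ be the compact set of critical points of $m$ in the closure of $Q$. The function $m$ extends to a $C^q$ function on $\mathbb R^d$, and $q\ge d$. Hence $|m(\Sigma)|=0$ by Morse (1939). The sets $m^{(j)}(\Sigma)$ lie in shrinking neighbourhoods of the compact set $m(\Sigma)$, so their measures tend to zero.

The image of $\lambda|_{Q\setminus\Sigma}$ under $m$ has a density $\varphi_\infty$. We claim that its images under $m^{(j)}$ converge to $\varphi_\infty$ in total variation. Fix $\eta>0$ and consider a subcube of side $\ell_j$ on which $|\nabla m|\ge\eta$. Let $\Lambda$ be the affine Taylor polynomial of $m$ at its centre. For $F=m$ and for $F=m^{(j)}$ we have $F=\Lambda\circ G$, where

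$$G(x)=x+(F(x)-\Lambda(x))\,\nabla\Lambda/|\nabla\Lambda|^2.$$

After rescaling the subcube to unit size, $G$ tends to the identity in $C^1$ as $j\to\infty$, uniformly over these subcubes. By the change of variables formula, $G$ alters the uniform distribution on the subcube by $o(1)$ in total variation. The weight $w_+$ is uniformly continuous, and the subcubes exhaust $Q\setminus\Sigma$ as $j\to\infty$ and then $\eta\to0$. This proves the claim.

Consequently $\varphi_j\to\varphi_\infty$ in measure. Summing (11), which is possible because $p>d$, gives

$$\int|\varphi_\infty\wedge\tau-\varphi_0\wedge\tau|\lesssim\tau\ell^p.\tag{12}$$

*In the fourth step* we remove the truncation. Let $\nu$ and $\nu_0$ be the images of $\lambda$ under $m$ and $m^{(0)}$. Write $\Omega(\nu)=\sup_{|E|\le\ell^p}\nu(E)$. For $\tau=\Omega(\nu)/\ell^p$ we have $|\{\varphi_\infty>\tau\}|\le\ell^p$. By (12),

$$\tfrac12\|\nu-\nu_0\|\le\nu(\mathbb R)-\int\varphi_\infty\wedge\tau+c\tau\ell^p\le\nu\big(\{\varphi_\infty>\tau\}\cup m(\Sigma)\big)+c\tau\ell^p\lesssim\Omega(\nu).$$

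In the same way $\|\nu-\nu_0\|\lesssim\Omega(\nu_0)$.

Define $\tilde\nu$ and $\tilde\nu_0$ from $\tilde m$. Inequality (10) with $\tau=\infty$ and $\eta=\delta+c\ell^p\lesssim\delta$ gives

$$\|\nu_0-\tilde\nu_0\|\lesssim\sup_y\lambda\{|m-y|\le\delta\}+\lambda\{|m-\tilde m|>\delta\}.$$

Finally $\|\tilde\nu-\tilde\nu_0\|\lesssim\Omega(\tilde\nu_0)\le\Omega(\nu)+\|\nu-\tilde\nu_0\|$. The triangle inequality completes the proof. □

### 6.3 Proof of Lemma 3

*In the first step* we describe $m$ locally by a finite-dimensional family. Fix a dyadic $R\in[\ell,1]$ and put $H_R=\ell R^{p-1}\le R^p$. Fix $B\in\mathcal Q_R$, and let $P$ be the Taylor polynomial of $m$ of degree $q$ at its centre. For a point $z\in B$ and a polynomial $U$ of degree at most $q$, put

$$P_{z,U}(x)=P(x)+H_R\,U\big((x-z)/\ell\big).$$

Let $Q\in\mathcal Q_\ell$ be contained in $B$ and have centre $z$. We have $|\partial^\alpha(m-P)(z)|\lesssim R^{p-|\alpha|}$ for $|\alpha|\le q$, and $R^{p-j}\ell^j\le H_R$ for $j\ge1$. Expanding $m-P$ at $z$ therefore gives

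$$|m-v_Q-P_{z,U}|\le c_1h\quad\text{on }Q^*,\tag{13}$$

where $v_Q=m(z)-P(z)$ satisfies $|v_Q|\le c_1R^p$ and the coefficients of $U$ are bounded by $c_1$.

Put $h'=(1+c_1)h$. Let $Q(z,\varrho)$ be the cube of centre $z$ and side $\varrho$, intersected with $[0,1]^d$. Let $V$ be the set of all $y$ for which there exist $z\in B$, a polynomial $U$ with coefficients bounded by $c_1$, a number $u\in[4h',H_R]$ and $w\in\mathcal W$ with

$$\frac1{h'}\int_{Q(z,\ell)}|w|\,1_{\{|P_{z,U}-y|\le h'\}}>\frac{33k}u\int_{Q(z,3\ell)}|w|\,1_{\{|P_{z,U}-y|\le u\}}.$$

*In the second step* we show that $V$ is covered by boundedly many intervals of length $\lesssim R^p$.

By (T1) and (T3) we can select witnesses $z(y),U_y,u(y)$ definably for $y\in V$. Call the coordinates of $z(y)/R$, the coefficients of $U_y$ and the number $u(y)/H_R$ the normalized coordinates. Each ranges over an interval of bounded length.

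Let $\eta\in(0,1/2]$ be a small constant. By (T2), $V$ splits into boundedly many points and open intervals with the following property. On each interval, every normalized coordinate is $C^1$, and its derivative has modulus either everywhere above or everywhere at most $\eta R^{-p}$. If the first alternative holds for some coordinate, that coordinate is monotone and the interval has length $\lesssim R^p/\eta$.

It remains to exclude an interval of length at least $R^p$ on which the second alternative holds for all coordinates. Let $y_0$ be its midpoint, $u_0=u(y_0)$ and $I=[y_0-u_0/8,y_0+u_0/8]$. For $y\in I$,

$$|u(y)-u_0|\le u_0/16,\qquad\|z'(y)\|_\infty\le\eta\ell/H_R,\qquad\|z(y)-z(y_0)\|_\infty\le\ell/2.$$

Thus $Q_0=Q(z(y_0),2\ell)$ lies between $Q(z(y),\ell)$ and $Q(z(y),3\ell)$.

For $x\in Q_0$ put $F_x(y)=y-P_{z(y),U_y}(x)$. The chain rule gives $|F_x'-1|\lesssim\eta H_RR^{-p}+\eta\le2\eta$. We choose $\eta$ so that $1/2\le F_x'\le3/2$ on $I$. Define

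$$S_y=\{x\in Q_0:|F_x(y)|\le h'\},\qquad S=\{x\in Q_0:|F_x(y_0)|\le u_0/2\}.$$

Since $h'\le u_0/4$ and $|F_x(y)-F_x(y_0)|\le3u_0/16$, we have $S_y\subset S\subset\{x:|F_x(y)|\le u(y)\}$. By the definition of $V$, each $y\in I$ has a $w\in\mathcal W$ with

$$\int_{S_y}|w|>\frac{33kh'}{2u_0}\int_S|w|.$$

In particular $|S|>0$, so $\int_S|w|$ is a norm on $\mathcal W$. By Auerbach's lemma there is a basis $e_1,\dots,e_k$ of unit vectors whose coordinate functionals have norm one. The function $e=\sum_j|e_j|$ satisfies $\int_Se=k$, and $|w|\le e\int_S|w|$ pointwise for all $w\in\mathcal W$. Hence $\int_{S_y}e>33kh'/(2u_0)$ for all $y\in I$.

Because $F_x'\ge1/2$, each $x$ belongs to $S_y$ only for $y$ in a set of measure at most $4h'$. Integration over $I$ gives

$$4kh'\ge\int_I\int_{S_y}e\;dy\ge\frac{33}8kh',$$

a contradiction.

*In the third step* we construct $b$. Let $E_R$ be the union over $B\in\mathcal Q_R$ of the closed $c_1R^p$-neighbourhoods of the sets $V$. It is covered by $\lesssim R^{-d}$ intervals of length $\lesssim R^p$. For $y\notin E_R$, $h\le H\le H_R$, and all $Q$ and $w$, we have

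$$\frac1h\int_Q|w|\,1_{\{|m-y|\le h\}}\le\frac{c_2}H\int_{Q^*}|w|\,1_{\{|m-y|\le H\}}.\tag{$*$}$$

For $H\le8h'$ this is trivial if $c_2$ is large. For larger $H$, use (13) and the fact that $y-v_Q\notin V$, with $u=H/2$.

Let $G_H$ be the set of $y$ at which $(*)$ fails for some $Q$, some $w$ and some width in $[h,H]$. Define

$$b(y)=\min\Big\{\ell,\ \inf_{h\le H\le\ell}\big(H+\tfrac12\operatorname{dist}(y,G_H)\big)\Big\}.$$

This function is $\frac12$-Lipschitz and at least $h$. If $b(y)=h$, then (5) is trivial. Otherwise $(*)$ holds for all $H\in[h,b(y))$, and (5) follows as $H\uparrow b(y)$.

The set $\{b<H\}$ lies in the $2H$-neighbourhood of $G_H$. Let $R\in[\ell,1]$ be the smallest dyadic number with $H_R\ge H$. Then $G_H\subset E_R$, $H\le R^p$ and $R^{p-1}\lesssim H/\ell$. Hence $|\{b<H\}|\lesssim R^{p-d}\lesssim(H/\ell)^a$. □

We record two consequences. If $|y-y'|\le b(y)$, then $\frac23b(y')\le b(y)\le2b(y')$. Therefore

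$$\int\frac{1_{\{|y-y'|\le b(y)\}}}{b(y)}\,dy\le6\qquad(y'\in\mathbb R).\tag{B1}$$

Splitting according to the dyadic size of $b/\ell$ and using (6), we get for $\theta\in\{\frac12,1\}$

$$\int_{|y|\le C+1}b(y)^{-\theta}\,dy\lesssim\ell^{-\theta}\sum_{0\le j\le\log_2(\ell/h)}2^{j(\theta-a)}.\tag{B2}$$

### 6.4 Proof of Proposition 1

We may assume that $\delta$ is small. Choose a dyadic $\ell$ with $\ell\le\delta^{r/\min(\beta,s)}<2\ell$. The definition of $r$ gives

$$\ell^p\le\delta\le\ell,\qquad\ell^\beta+\ell^s+(\delta/\ell)^a\lesssim\delta^r.$$

Replace $g$ by $w_Q$ on each $Q\in\mathcal Q_\ell$, at a cost of at most $2C\ell^\beta$, and apply Lemma 2 on every cube. By (4) and $f\le C$, the first terms of the lemma sum to $\lesssim\ell^\beta+\ell^{p-d}$. The third terms sum to at most $C\ell^\beta+\mu\{|m-\tilde m|>\delta\}$.

If $d=1$, then $a=1$, and the second terms sum to $\lesssim\ell^\beta+\delta/\ell$, again because $f\le C$.

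If $d\ge2$, then $a<1$. Lemma 3 with $h=\delta$, together with the Lipschitz property of $b$, gives

$$\sup_y\int_Q|w_Q|\,1_{\{|m-y|\le\delta\}}\lesssim\int_{Q^*}|w_Q(x)|\,\frac\delta{b(m(x))}\,dx.$$

The sets $Q^*$ overlap boundedly and $\delta/b\le1$. By (4) and (B2), the sum over $Q$ is

$$\lesssim\ell^\beta+\int\frac\delta{b(y)}f(y)\,dy\lesssim\ell^\beta+(\delta/\ell)^a.$$

This proves the first assertion. The second follows by averaging over $\tilde m=m+v$ with $|v|\le h$. □

### 6.5 The upper bound in Theorem 1

*In the first step* we treat the surrogate. An element $\tilde m\in\mathcal M$ with $\mu\{|\tilde m-m|>\delta\}>v$ fits all $n_1$ observations within $\delta$ with probability at most $e^{-n_1v}$. The union bound and integration over $v$ give

$$\mathbf E\,\mu\{|m_n-m|>\delta\}\le(1+\log\#\mathcal M)/n_1.$$

By Proposition 1, $\Delta_n=\|T_{m_n}g-f\|$ satisfies

$$\mathbf E\Delta_n\lesssim\delta^r+\delta^{-d/p}/n\lesssim n^{-1/\kappa_1}.\tag{14}$$

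Discarding a singular part cannot increase the distance to $f$. This settles $N=\infty$, and for finite $N$ it suffices to bound $\mathbf E\|\widehat\nu-f\|$. We now condition on the first $n_1$ observations.

*In the second step* we bound the bias. By (7) and (B1), $\|\phi_Q(\cdot,x)\|\lesssim1_{Q^*}(x)$. With (9) this gives $\sup_x\|\Phi_x\|\lesssim1$.

In the term belonging to $Q$, write $g=w_Q+(g-w_Q)$. Then (8) and (4) yield

$$\Big\|\int\phi(\cdot,x)g(x)\,dx-K_h*T_{m_n}g\Big\|\lesssim\ell^\beta.$$

If $\beta\le s$, then $\|K_h*T_{m_n}g-f\|\lesssim\Delta_n+h^r=\Delta_n+\ell^\beta$. If $\beta>s$, then (9) and (4) yield

$$\Big\|\int\Gamma_x\,g(x)\,dx-(T_{m_n}g-K_h*T_{m_n}g)\Big\|\lesssim\ell^\beta.$$

In both cases $\|\int\Phi_xg(x)\,dx-f\|\lesssim\Delta_n+\varepsilon$.

*In the third step* we bound the fluctuation. Let $\pi\in[0,1]$ be the density of the measure $T_{m_n}g\wedge f$ with respect to $T_{m_n}g$. Split

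$$\Phi_x=\pi(m_n(x))\,\Phi_x+\big(1-\pi(m_n(x))\big)\,\Phi_x.$$

Since $\int(1-\pi\circ m_n)\,g\le\Delta_n$, the centred average of the second part has expected norm $\lesssim\Delta_n$.

For the first part we use $T_{m_n}((\pi\circ m_n)g)\le C$. By (7), the variable $\pi(m_n(X))\phi(y,X)$ has second moment $\lesssim1/b(y)$, and it vanishes for $|y|>C+1$. For $a\ne\frac12$, (B2) shows that its centred average has expected $L_1$-norm

$$\lesssim L^{-1/2}\int_{|y|\le C+1}b^{-1/2}\lesssim(L\ell)^{-1/2}(\ell/h)^{(1/2-a)_+}=L^{-1/2}\ell^{-\beta(\kappa_2-2)/2}\lesssim\varepsilon.$$

Here we used $(\frac12-a)/a=(2d-1-p)/(2s)$. The case $a=\frac12$ means $p=2d-1$. It produces a further factor $\lesssim\log(2L)$, which our choice of $\varepsilon$ absorbs.

If $\beta>s$, each variable $\pi(m_n(X))\psi_{Q,j}(X)$ has second moment at most $Ch=C\ell^p$. By (9), the corresponding part of the correction contributes

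$$\lesssim\ell^{-d}(\ell^p/L)^{1/2}\le L^{-1/2}\ell^{-\max(1,2d-p)/2}=L^{-1/2}\ell^{-\beta(\kappa_2-2)/2}\lesssim\varepsilon.$$

Altogether $\mathbf E\|\widehat\nu-f\|\lesssim\mathbf E\Delta_n+\varepsilon$. Since $L\ge(n+N)/2$, the upper bound follows. □

### 6.6 The lower bounds in Theorems 1 and 2

We use Assouad's lemma (cf. Devroye (1987), Chapter 5) in the following form. Let $(g_\omega,m_\omega)\in\mathcal F$ for $\omega\in\{0,1\}^M$, and let $A_1,\dots,A_M\subset\mathbb R$ be disjoint. Suppose that flipping $\omega_i$ changes $f_\omega$ by at least $\varepsilon/M$ in $L_1(A_i)$, and changes the probability of each event about the data by at most $1/2$. Then $\mathcal R(n,N)\ge\varepsilon/4$.

We keep the notation of Lemma 1 and take $R$ small. Two observations will be used repeatedly.

*Packing.* For $\rho,\Delta>0$, the set $\Pi$ contains $\gtrsim\min(\rho^{-d},t/\Delta)$ points $x_i$ that are more than $2\rho$ apart and whose values $m_0(x_i)$ are more than $\Delta$ apart. Indeed, by Lemma 1 each point of a greedy selection excludes a part of $\Pi$ of volume $\lesssim\rho^d+\Delta/t$.

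*Bumps.* A bump of radius $\ell$ is a fixed $C^\infty$ probability density on the unit ball, rescaled to a ball of radius $\ell$. At scale $\ell'$ the left side of (4) for one bump can be made $\lesssim\min\{1,(\ell'/\ell)^{\lfloor\beta\rfloor+1}\}\le(\ell'/\ell)^\beta$. Hence a combination of bumps with total absolute mass $\lesssim\ell^\beta$ satisfies (4) with a bounded constant. If a bump lies in one of the balls of Lemma 1(b), its image under $m_0$ has density $\lesssim1/(\sigma\ell)$.

Fix a $C^\infty$ function $\chi$ with values in $[0,1]$, supported in the unit ball and equal to one on the ball of radius $1/2$.

*In the first step* we vary $m$, assuming that $p\le d$ or $\beta\ge s$. Let $g=(1-t)g_0+tg_1$ and $\rho=R/c_0$. Pack $M\gtrsim R^{-d}$ points with $\Delta=4c_0\sigma\rho$. For a small constant $c_1$ put

$$m_\omega(x)=m_0(x)+c_1\sigma\rho\sum_i\omega_i\,\chi\big((x-x_i)/\rho\big).$$

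Since $\sigma R\le R^p$, this function is $(p,c)$-smooth. On the ball $B_i$ of centre $x_i$ and radius $\rho$ we have $\partial_1m_\omega\gtrsim\sigma$. The values of $m_\omega$ on $B_i$ lie in the interval $A_i$ of length $\Delta$ centred at $m_0(x_i)$. These intervals are disjoint, so $f_\omega\lesssim1+t\rho^{d-1}/\sigma\lesssim1$. Thus $(g,m_\omega)\in\mathcal F$ if $C_0$ is large.

Flipping $\omega_i$ changes $f_\omega$ only on $A_i$, and it changes $\int_{A_i}(y-m_0(x_i))f_\omega(y)\,dy$ by $\gtrsim\sigma\rho\cdot t\rho^d$. The change in $L_1(A_i)$ is therefore $\gtrsim t\rho^d\gtrsim t/M$.

The data are affected only if a labelled input falls in $B_i$, which has probability $\lesssim ntR^d$. So $\mathcal R(n,N)\gtrsim t$ for every $N\le\infty$, provided that $ntR^d$ is below a small constant. For $p\le d$, take $R\asymp n^{-1/d}$, which proves Theorem 2. For $p>d$, take $R\asymp n^{-1/p}$, which gives the bound $n^{-s/p}=n^{-1/\kappa_1}$.

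*In the second step* we vary $m$ when $\beta<s$. Put

$$\ell=t^{1/\beta},\qquad\delta=\sigma\ell=t^{1/r},\qquad\rho=\delta^{1/p},\qquad\Delta=t\rho^d.$$

As $R\to0$ we have $\ell/\rho\to0$, $\rho/R\to0$ and $\Delta/\delta=(R/\rho)^s\to\infty$. Moreover $\ell\Delta/\delta=\rho(\rho/R)^{d-1}\le\rho$.

Pack $M\gtrsim\rho^{-d}$ points $x_i$. Let $M'=\lfloor c_2\Delta/\delta\rfloor$ for a small constant $c_2$. For $0\le j<M'$ let $\psi_{ij}$ be the bump of radius $\ell$ centred at $x_i+6c_0^2j\ell\,(1,0,\dots,0)$. These bumps lie within $\rho/2$ of $x_i$. Define

$$g=(1-t)g_0+\frac t{MM'}\sum_{i,j}\psi_{ij},\qquad m_\omega(x)=m_0(x)+3c_0\delta\sum_i\omega_i\,\chi\big((x-x_i)/\rho\big).$$

The function $m_0$ maps the support of $\psi_{ij}$ into an interval of length $2c_0\delta$. For fixed $i$ the centres of these intervals are at least $6c_0\delta$ apart. Setting $\omega_i=1$ shifts the intervals by $3c_0\delta$, into the gaps between them. For small $c_2$, all of them, shifted or not, lie in the interval $A_i$ of length $\Delta$ centred at $m_0(x_i)$.

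Hence $f_\omega\lesssim1+t/(MM'\delta)\lesssim1$. Also $g$ satisfies (4) since $t=\ell^\beta$, and $m_\omega$ is $(p,c)$-smooth since $\delta=\rho^p$.

Flipping $\omega_i$ changes $f_\omega$ by $2t/M$ in $L_1(A_i)$. It affects the data with probability at most $nt/M\lesssim nt^{\kappa_1}$. Taking $t$ to be a small multiple of $n^{-1/\kappa_1}$ gives $\mathcal R(n,N)\gtrsim n^{-1/\kappa_1}$.

*In the third step* we fix $m$ and vary $g$, with $N<\infty$. Suppose that $\psi_1,\dots,\psi_{2M}$ are probability densities whose images under $m$ are carried by disjoint sets. Let $\bar g$ be a density with $T_m\bar g\lesssim1$ and $\bar g\ge\frac\eta{2M}\sum_i\psi_i$. For $\varepsilon\le\eta/2$ put

$$g_\omega=\bar g+\frac\varepsilon{2M}\sum_{i=1}^M(2\omega_i-1)(\psi_{2i}-\psi_{2i-1}).$$

Then $\bar g/2\le g_\omega\le2\bar g$, so $f_\omega\lesssim1$. A flip of $\omega_i$ changes $f_\omega$ by $2\varepsilon/M$ on the sets carrying the images of $\psi_{2i-1}$ and $\psi_{2i}$. The two input densities have $\chi^2$-divergence at most $8\varepsilon^2/(M\eta)$. If all $g_\omega$ satisfy (4), Pinsker's inequality and Assouad's lemma give

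$$\mathcal R(n,N)\gtrsim\varepsilon\quad\text{whenever}\quad n+N\le\frac{M\eta}{16\varepsilon^2}.$$

We apply this three times. In each case $\varepsilon\asymp\ell^\beta$, so (4) holds by the observation on bumps.

1. Let $m(x)=x_1$ and $\bar g=1$. Let the $\psi_i$ be one-dimensional bumps in $x_1$ on adjacent intervals of length $\ell=1/(2M)$. Then $\eta\asymp1$ and $M\eta/\varepsilon^2\asymp\varepsilon^{-2-1/\beta}$.

2. For $\beta\ge s$ let $m=m_0$, $\ell=R/c_0$ and $\bar g=(1-t)g_0+tg_1$. Place bumps of radius $\ell$ at the points of a packing with $\rho=\ell$ and $\Delta=3c_0\sigma\ell$. Then $M\gtrsim R^{-d}$, and we can take $\eta\asymp R^s$. This gives $M\eta/\varepsilon^2\gtrsim\varepsilon^{-2-(2d-p)/\beta}$.

3. For $\beta<s$ let $m=m_0$ and $\ell=t^{1/\beta}$. The same packing gives $M\gtrsim R^{1-d}/\ell$. Take $\bar g=(1-t)g_0+\frac t{2M}\sum_i\psi_i$, so that $T_m\bar g\lesssim1+t/(M\sigma\ell)\lesssim1$. With $\eta=t$ and $\varepsilon=t/2$ we get $M\eta/\varepsilon^2\gtrsim\varepsilon^{-2-1/\beta-(2d-1-p)/s}$.

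The larger of the two applicable exponents is $\kappa_2$. Hence $\mathcal R(n,N)\gtrsim(n+N)^{-1/\kappa_2}$, which completes the proof. □

## References

[1] Basu, S., Guo, S., Zhang, R. and Zorin-Kranich, P. (2021). A stationary set method for estimating oscillatory integrals. arXiv:2103.08844.

[2] Bogachev, V. I., Kosov, E. D. and Zelenov, G. I. (2018). Fractional smoothness of distributions of polynomials and a fractional analog of the Hardy–Landau–Littlewood inequality. *Transactions of the American Mathematical Society*, **370**, pp. 4401–4432.

[3] Bott, A.-K., Felber, T. and Kohler, M. (2015). Estimation of a density in a simulation model. *Journal of Nonparametric Statistics*, **27**, pp. 271–285.

[4] Butler, T., Jakeman, J. and Wildey, T. (2018). Convergence of probability densities using approximate models for forward and inverse problems in uncertainty quantification. *SIAM Journal on Scientific Computing*, **40**, pp. A3523–A3548.

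[5] Cluckers, R. and Miller, D. J. (2011). Stability under integration of sums of products of real globally subanalytic functions and their logarithms. *Duke Mathematical Journal*, **156**, pp. 311–348.

[6] Devroye, L. (1987). *A Course in Density Estimation*. Birkhäuser, Boston.

[7] Devroye, L., Felber, T. and Kohler, M. (2013). Estimation of a density using real and artificial data. *IEEE Transactions on Information Theory*, **59**, pp. 1707–1713.

[8] Ditkowski, A., Fibich, G. and Sagiv, A. (2020). Density estimation in uncertainty propagation problems using a surrogate model. *SIAM/ASA Journal on Uncertainty Quantification*, **8**, pp. 261–300.

[9] van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press, Cambridge.

[10] van den Dries, L., Macintyre, A. and Marker, D. (1994). The elementary theory of restricted analytic fields with exponentiation. *Annals of Mathematics*, **140**, pp. 183–205.

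[11] Felber, T., Kohler, M. and Krzyżak, A. (2015). Adaptive density estimation based on real and artificial data. *Journal of Nonparametric Statistics*, **27**, pp. 1–18.

[12] Kersting, S. and Kohler, M. (2020). On the density estimation problem for uncertainty propagation with unknown input distributions. arXiv:2012.10113.

[13] Kohler, M. and Krzyżak, A. (2021). Estimation of a density using an improved surrogate model. *Electronic Journal of Statistics*, **15**, pp. 650–690.

[14] Kolmogorov, A. N. and Tikhomirov, V. M. (1961). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in functional spaces. *American Mathematical Society Translations (2)*, **17**, pp. 277–364.

[15] Kosov, E. and Zhukova, A. (2026). Estimates of the total variation distance between laws of Sobolev mappings on Gaussian spaces. arXiv:2607.25645.

[16] Kurdyka, K. (1998). On gradients of functions definable in o-minimal structures. *Annales de l'Institut Fourier*, **48**, pp. 769–783.

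[17] Morse, A. P. (1939). The behavior of a function on its critical set. *Annals of Mathematics*, **40**, pp. 62–70.

[18] Sagiv, A. (2022). Spectral convergence of probability densities for forward problems in uncertainty quantification. *Numerische Mathematik*, **150**, pp. 1165–1186.

[19] Whitney, H. (1935). A function not constant on a connected set of critical points. *Duke Mathematical Journal*, **1**, pp. 514–517.

[20] Yomdin, Y. (1983). The geometry of critical and near-critical values of differentiable mappings. *Mathematische Annalen*, **264**, pp. 495–515.
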